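\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\grad}{\operatorname{grad}}
\newcommand{\Hess}{\operatorname{Hess}}
\newcommand{\Proj}{\operatorname{Proj}}
\newcommand{\sg}{\operatorname{sg}}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\Saddle}{\textnormal{\textsc{Saddle}}}
\newcommand{\Flow}{\textnormal{\textsc{Flow}}}
\newcommand{\PPAD}{\textsf{PPAD}}
\newcommand{\PPA}{\textsf{PPA}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
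\newtheorem{assumption}{A\ignorespaces}
\newtheorem{definition}{Definition}

\title{Topology sets the complexity class of saddle search\\
for sextic polynomials on $\calN\times\Sph^d$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On a compact manifold, trust regions reach an approximate second-order critical point in polynomially many iterations, whatever the topology. We consider the next critical point that topology forces to exist. Let $\calN$ be a fixed closed, connected, smooth manifold, semialgebraic over $\mathbb{Q}$, and let $\pi_k(\calN)$ be its first nontrivial homotopy group. Every smooth cost on $\calN\times\Sph^d$ has a (possibly degenerate) saddle point of index at most $k$. We study the problem of computing one within tolerance $\eps$, when the cost is a polynomial of degree six given by its coefficients, and $d$ and $1/\eps$ are given in unary.

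If $k\geq2$, the problem is \PPAD-complete when $\pi_k(\calN)$ is infinite. When that group is finite, it is complete for the intersection of the classes \PPA-$p$ over the primes $p$ dividing its order. If $k=1$ and $\pi_1(\calN)$ has a nontrivial finite quotient, the problem is solvable in polynomial time. For example, if $\calN$ is the Stiefel manifold of $j$-frames in $\R^m$ with $2\leq j\leq m-2$, the problem is \PPAD-complete for $m-j$ even and \PPA-complete for $m-j$ odd.
\end{abstract}

\section{Introduction}

Let $f$ be a smooth cost function on a compact Riemannian submanifold $\calM$ of a Euclidean space. Write $\lambda_1(x)\leq\lambda_2(x)\leq\cdots$ for the eigenvalues of its Riemannian Hessian at $x$. Boumal, Absil and Cartis~\cite{BAC} proved that, from any initialization, Riemannian trust regions find a point with
\[
\|\grad f(x)\|\leq\eps \qquad\text{and}\qquad \lambda_1(x)\geq-\eps
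\]
in $O(1/\eps^3)$ iterations. The manifold enters their bound only through Lipschitz-type constants, so its topology plays no role. This supports the common view, recalled in their introduction, that computing on a manifold is essentially the same as computing in $\R^n$.

Topology does, however, force $f$ to have further critical points. Saddle points of low index are sought in their own right, for instance as transition states and excited states of physical systems. It is natural to ask whether they too admit a global polynomial guarantee, and whether the answer is the same on every manifold.

Complexity classes concern problems of growing dimension. We fix a closed connected manifold $\calN$, which carries the topology, and let a unit sphere carry the dimension:
\[
\calM=\calN\times\Sph^d .
\]
Throughout, $k\geq1$ is the least integer with $\pi_k(\calN)\neq0$, and $d>k$.

\begin{proposition}[Existence of a saddle]\label{prop:exist}
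Every smooth $f\colon\calM\to\R$ has a critical point $x$ with $\lambda_1(x)\leq0\leq\lambda_{k+1}(x)$.
\end{proposition}
\begin{proof}
If a Morse function had no critical point of index $1,\ldots,k$, then $\calM$ would be homotopy equivalent to a cell complex without cells of those dimensions~\cite[Thm.~3.5]{Milnor}. This contradicts $\pi_k(\calM)\neq0$. The general case follows by $C^2$ approximation and compactness.
\end{proof}

Accordingly, we call $x\in\calM$ an \emph{$\eps$-saddle} if
\begin{equation}\label{eq:S}
\|\grad f(x)\|\leq\eps,\qquad \lambda_1(x)\leq\eps,\qquad \lambda_{k+1}(x)\geq-\eps. \tag{S}
\end{equation}

\subsection*{Main results}

Theorem~\ref{thm:main} gives the precise statement. In the following summary, $\calN$ is fixed and semialgebraic over $\mathbb{Q}$, the input is a polynomial of degree at most six with coefficients in $[-1,1]$, and running times may be polynomial in $d$ and $1/\eps$.

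\paragraph{About simply connected manifolds} Let $k\geq2$. If $\pi_k(\calN)$ is infinite, finding an $\eps$-saddle is complete for \PPAD, the class of Brouwer fixed points and Nash equilibria. If $\pi_k(\calN)$ is finite, the problem is complete for $\bigcap_p\PPA\text{-}p$, where $p$ ranges over the prime divisors of its order. Here \PPA-$p$ is the class of problems whose solutions exist by counting modulo $p$, and \PPA-$2$ is \PPA.

\paragraph{About manifolds with a finite cover} If $k=1$ and $\pi_1(\calN)$ has a nontrivial finite quotient, an $\eps$-saddle can be found in polynomial time. This is a by-product of our upper bounds, included for contrast.

\paragraph{}
Thus, for $k\geq2$, no algorithm runs in time polynomial in $d$ and $1/\eps$ unless all of \PPAD{} is tractable, even though the cost is known in closed form. Furthermore, the problem has different complexity classes on different manifolds. For some Stiefel manifolds it cannot be reduced to computing a Brouwer fixed point, unless $\PPA=\PPAD$.

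\subsection*{Related work}

Level-set methods for mountain passes and saddles of higher index, with local convergence analyses, appear in~\cite{LewisPang,Pang}. Bisection between basins of attraction is an established way to locate saddles of index one~\cite{BT,SYE}, and we use it in Lemma~\ref{lem:bisect}. Su, Zhang and Zhao~\cite{SZZ} prove an exponential query lower bound for deterministic methods that locate a nondegenerate saddle in a ball. Query bounds say nothing about polynomials of fixed degree, which polynomially many evaluations determine.

For minimization, hardness arises when $\eps$ is exponentially small~\cite{HZ,FGHS}, or when the domain is unbounded~\cite{AH}. At inverse-polynomial accuracy, min-max problems over boxes are \PPAD-hard~\cite{BC}, even for quadratic objectives~\cite{BCCHquad}, and they require exponentially many queries~\cite{BCCHquery}. In those constructions the number of maximizing variables grows. Here the index is fixed, and can be two.

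The classes \PPAD{} and \PPA-$p$ are due to Papadimitriou~\cite{Papa}; see~\cite{GKSZ,Hollender} for their structure. Fixed-point problems on nonorientable manifolds are \PPA-complete~\cite{Grigni,Deng}, and theorems of Borsuk--Ulam type characterize \PPA~\cite{ABB} and \PPA-$p$~\cite{FHSZ}. These problems take a circuit as input. Complete problems without a circuit are rarer: examples are consensus halving~\cite{FG} and a symmetric Chevalley--Warning problem~\cite{GKSZ}. We are not aware of earlier work showing that a search for critical points is complete for the classes \PPA-$p$, or relating its complexity to torsion.

Our hardness proof borrows several ideas. Its topological core is the classical trade of a $k$-handle for a $(k+2)$-handle~\cite{Wall}, carried out along a homotopy of exponential spatial complexity and short duration. Such homotopies are studied in quantitative topology~\cite{FW,CDMW}. Drawing a succinct graph in the plane follows~\cite{ChenDeng}. Circuits are simulated by penalty terms in~\cite{FGHS}, and the approximation of networks through Fourier series is in the manner of~\cite{MM}.

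\section{The search problems and the main theorem}

\begin{assumption}[The manifold]\label{assu:N}
$\calN$ is a compact, connected, smooth submanifold of $\R^\nu$, of positive dimension and without boundary. It is semialgebraic over $\mathbb{Q}$, and it is not part of the input.
\end{assumption}

Constants may depend on $\calN$. Under A\ref{assu:N}, the nearest-point projection $\Proj$ onto $\calM$ and its derivatives of any fixed order can be evaluated near $\calM$ in polynomial time. If $k\geq2$, the group $\pi_k(\calN)\cong H_k(\calN;\Z)$ is abelian and finitely generated. We let $q$ be its exponent if it is finite, and $q=0$ otherwise. Congruence modulo $0$ means equality.

\begin{definition}
The input of $\Saddle(\calN)$ consists of integers $d>k$ and $1/\eps$ in unary, and the coefficients of a polynomial $f$ of degree at most six on $\R^\nu\times\R^{d+1}$. The coefficients are rationals in $[-1,1]$. A solution is a rational point near $\calM$ whose projection satisfies~\eqref{eq:S}.
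\end{definition}

All our reductions tolerate a constant factor in $\eps$, so it does not matter that~\eqref{eq:S} is only verified numerically.

\begin{definition}
The input of $\Flow_q$ is a circuit which lists the edges at each vertex of a directed multigraph on binary strings of a given length, and a \emph{source} vertex whose out-degree minus in-degree is $1$ modulo $q$. A solution is another vertex at which this difference is nonzero modulo $q$.
\end{definition}

An edge counts only if both endpoints list it, so we may assume the lists are consistent. We may also assume that the graph is simple, with degrees bounded in terms of $q$. To see this, attach a new source by a single edge. Split every other vertex by pairing incoming with outgoing edges, grouping the remaining edges in sets of $q$ (if $q>0$), and giving each leftover edge its own endpoint. Then subdivide the edges.

In this form, $\Flow_0$ is the end-of-line problem that defines \PPAD. For $q\geq2$, it is the imbalance problem modulo $q$ with unit source. Hollender~\cite{Hollender} shows that this is complete for the class he denotes $\PPA\text{-}q[\#1]$, and that this class equals $\bigcap_{p\mid q}\PPA\text{-}p$, with $p$ prime.

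\begin{theorem}\label{thm:main}
Assume A\ref{assu:N}.
\begin{enumerate}
\item[(a)] If $k\geq2$, then $\Saddle(\calN)$ and $\Flow_q$ are equivalent under deterministic polynomial-time many-one reductions. Hence $\Saddle(\calN)$ is \PPAD-complete if $\pi_k(\calN)$ is infinite, and complete for $\bigcap_{p\mid q}\PPA\text{-}p$ otherwise.
\item[(b)] If $k=1$ and $\pi_1(\calN)$ has a nontrivial finite quotient, then $\Saddle(\calN)$ is solvable in deterministic polynomial time.
\end{enumerate}
\end{theorem}

Hardness holds a fortiori if one requires $\lambda_k(x)\leq\eps$ in~\eqref{eq:S}, that is, index exactly $k$ up to the tolerance.

\section{Upper bounds: descent from a sphere of initial points}\label{sec:upper}

We apply gradient steps and negative-curvature steps to all points of a $k$-sphere in $\calM$ at once. The steps must vary continuously with the initial point. This is possible because negative curvature is only needed where it is available in at least $k+1$ directions.

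\subsection{Regularity and parameters}

View $\grad f(x)$ as an ambient vector and $\Hess f(x)$ as an ambient symmetric matrix which vanishes on the normal space. Let $L$ be a polynomial bound on $|f|$, on these two maps and on their Lipschitz constants. Projection is a second-order retraction~\cite{AM}. After enlarging $L$, we therefore have the pullback estimate used in~\cite{BAC}: for tangent vectors $\eta$ with $\|\eta\|\leq1/L$,
\begin{equation}\label{eq:taylor}
\left|f(\Proj(x+\eta))-f(x)-\inner{\grad f(x)}{\eta}-\tfrac12\inner{\eta}{\Hess f(x)[\eta]}\right|\leq L\|\eta\|^3 .
\end{equation}
A \emph{well} is a critical point $x^*$ with $\lambda_1(x^*)\geq\eps/2$. We choose inverse polynomials $\varrho,\eps_g,r,\delta\leq\eps$, in this order, each sufficiently small given the previous ones. By local strong convexity, the first two can be chosen so that:
\begin{itemize}
\item[(W1)] Wells are more than $10\varrho$ apart, and $f(x)\geq f(x^*)+\frac{\eps}{10}\|x-x^*\|^2$ within distance $2\varrho$ of a well $x^*$.
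\item[(W2)] If $\|\grad f(x)\|\leq\eps_g$ and $\lambda_1(x)>\eps$, then $x$ is within $\varrho$ of a well $x^*$, and $f(x)\leq f(x^*)+\frac{\eps}{20}\varrho^2$.
\end{itemize}

\subsection{The descent}

Let $\Sigma$ be the boundary of a $(k+1)$-simplex. Fix a map $\Sigma\to\calN\times\{\text{point}\}$, given as the projection of a rational piecewise affine map. Its homotopy class is chosen later. We construct successively finer triangulations $\Sigma_0,\Sigma_1,\ldots$ of $\Sigma$, and maps $x_t\colon\Sigma\to\calM$.

Each vertex of $\Sigma_t$ stores a rational point within $\delta$ of $\calM$, and adjacent vertices store points within $\delta$ of each other. The map $x_t$ is the projection of the affine interpolation of these points. Initially, $\Sigma_0$ has polynomially many simplices and samples the fixed map. Round $t$ has three steps.

\begin{enumerate}
\item Assign a vector $w(\tau)$ to each simplex $\tau$ of $\Sigma_t$, by increasing dimension. Let $x$ be the image of the barycenter of $\tau$. If $\lambda_{k+1}(x)>-\eps/2$, set $w(\tau)=0$. Otherwise, take a unit vector $w(\tau)$ in the span $E$ of $k+1$ leftmost eigenvectors of $\Hess f(x)$, such that
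\begin{itemize}
\item $\inner{w(\tau)}{\grad f(x)}\leq0$, and
\item $w(\tau)$ is at distance at least $c$ from $\operatorname{span}(w(\tau_0),\ldots,w(\tau_j))$, for every chain $\tau_0\subsetneq\cdots\subsetneq\tau_j$ of proper faces of $\tau$.
\end{itemize}
\item Interpolate these vectors affinely on the barycentric subdivision to obtain $w_t(u)$. For $u\in\Sigma$, put
\[
x'=\Proj\big(x_t(u)+r\,w_t(u)\big),\qquad x^+=\Proj\big(x'-r\grad f(x')\big).
\]
\item Subdivide barycentrically a logarithmic number of times, so that $x^+$ varies by at most $\delta/2$ on each new simplex. This gives $\Sigma_{t+1}$. At each vertex, store $x^+$ to accuracy $\delta/4$.
\end{enumerate}

Step 1 is feasible with a constant $c>0$ depending only on $k$. Indeed, there are boundedly many chains, and each span projects to a proper subspace of $E$. A fixed finite net of the unit sphere of $E$ thus contains a vector far from all of them, and its sign is free. Numerical quantities are computed by fixed deterministic routines, with backward error much smaller than $\delta$. These errors are absorbed below.

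The data of $\Sigma_{t+1}$ inside a simplex $\tau$ of $\Sigma_t$ depend only on the data at the vertices of $\tau$, and $\tau$ is cut into polynomially many pieces. Consequently, although $\Sigma_t$ is exponentially large, $x_t(u)$ can be evaluated in time polynomial in $t$ and the input size, by following one nested sequence of simplices.

\begin{lemma}\label{lem:descent}
There is a polynomially bounded $K$ such that, for every $u\in\Sigma$, either one of $x_0(u),\ldots,x_K(u)$ is an $\eps$-saddle, or $x_K(u)$ is within $\varrho$ of a well. Moreover, $\|x_{t+1}(u)-x_t(u)\|\leq\varrho$ for all $t$.
\end{lemma}
\begin{proof}
The last claim holds for $r$ and $\delta$ small. Write $O^*(\delta)$ for $\delta$ times a polynomial which does not depend on $\delta$. Let $x=x_t(u)$ and $w=w_t(u)$. The vector $w$ is a convex combination of vectors $w(\tau)$ along a chain, each computed within $O^*(\delta)$ of $x$. Hence $\inner{w}{\grad f(x)}\leq O^*(\delta)$. By the Davis--Kahan theorem, $w$ is within $O^*(\delta)$ of the span of the eigenvectors of $\Hess f(x)$ with eigenvalue at most $-\eps/4$. For $r$ small, two applications of~\eqref{eq:taylor} give
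\[
f(x_{t+1}(u))\leq f(x)-\frac{r^2\eps}{16}\|w\|^2-\frac r2\|\grad f(x')\|^2+O^*(\delta).
\]
If $\lambda_{k+1}(x)<-\eps$, all vectors in the chain are unit vectors, each at distance at least $c$ from the span of its predecessors. Then $\|w\|$ is bounded below by a positive constant. If $\|\grad f(x)\|>\eps_g$, then $\|\grad f(x')\|\geq\eps_g/2$. In either case, $f$ decreases by $\gamma-O^*(\delta)$, for an inverse polynomial $\gamma$ independent of $\delta$.

Take $K>4L/\gamma$. Take $\delta$ so that the errors of $K$ rounds total less than $\min(\gamma/2,\eps\varrho^2/20)$. Since $|f|\leq L$, some $x=x_t(u)$ with $t<K$ has $\|\grad f(x)\|\leq\eps_g$ and $\lambda_{k+1}(x)\geq-\eps$. If it is not an $\eps$-saddle, (W2) applies. All later iterates then have cost below $f(x^*)+\eps\varrho^2/10$. By (W1), none is at distance between $\varrho$ and $2\varrho$ from $x^*$. As steps have length at most $\varrho$, they all remain within $\varrho$ of $x^*$.
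\end{proof}

Running the construction with $\eps/2$ in place of $\eps$ lets us recognize a solution numerically among a list of iterates.

\begin{lemma}\label{lem:bisect}
Given rational $u_0,u_1\in\Sigma$ with $\|x_K(u_0)-x_K(u_1)\|\geq5\varrho$, one can find an $\eps$-saddle in polynomial time.
\end{lemma}
\begin{proof}
The logarithm of the Lipschitz constant of $x_K$ is polynomially bounded. Bisection along a piecewise affine path from $u_0$ to $u_1$ thus finds $u$ with $3\varrho\leq\|x_K(u)-x_K(u_0)\|\leq7\varrho$. By (W1), these two points cannot both be within $\varrho$ of wells. Apply Lemma~\ref{lem:descent} to $u$ and $u_0$.
\end{proof}

\subsection{Proofs of the upper bounds}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
The hypothesis provides a finite connected cover of $\calN$, and a loop whose lift is not closed. Use this loop as the initial map, parametrized by $u\in[0,1]$. Lift the points $x_t(u)$ to the corresponding cover of $\calM$, first along the loop, then along the short steps in $t$. This is computable with a fixed finite atlas. The lifts of $x_K(0)$ and $x_K(1)$ are distinct points of one fiber, so they are more than $5\varrho$ apart. The proof of Lemma~\ref{lem:bisect} now applies in the cover.
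\end{proof}

\begin{proposition}\label{prop:upper}
If $k\geq2$, then $\Saddle(\calN)$ reduces to $\Flow_q$.
\end{proposition}
\begin{proof}
Fix a finite good cover of $\calN$, whose nerve is homotopy equivalent to $\calN$. The group $\pi_k(\calN)$ surjects onto $\Z/q\Z$. By the Hurewicz and universal coefficient theorems, there are an integer $k$-cochain $\omega$ on the nerve, closed modulo $q$, and a map $\Sigma\to\calN$ on which $\omega$ evaluates to $1$ modulo $q$. Use this as the initial map.

Triangulate $\Sigma\times[0,K]$ as follows. Use $\Sigma_t$ at level $t$. For the simplices $\tau$ of $\Sigma_t$, by increasing dimension, cone the boundary of $\tau\times[t,t+1]$ from its center. Simplices have names of polynomial length, and their neighbors and orientations are computable in polynomial time.

Give the vertex $(u,t)$ the position $x_{\lfloor t\rfloor}(u)$. Label it by a member of the cover that contains a ball of fixed radius around the $\calN$-component of that position. We make one exception. Fix a vertex $u_0$ of $\Sigma_K$, and give the label of $(u_0,K)$ to every vertex whose computed position is within $6\varrho$ of $x_K(u_0)$. Positions in one simplex differ by at most $2\varrho$. Hence, for $\varrho$ small, the labels define a simplicial map to the nerve, which represents the chosen homotopy class at level $0$. Pull $\omega$ back by this map.

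Form a graph with one node for each $(k+1)$-simplex, one node for each $k$-simplex at level $K$, and a single source for all of level $0$. Across each $k$-simplex, draw as many parallel edges as the absolute value of the pulled-back cochain, directed according to its sign. The source has imbalance $1$ modulo $q$. The $(k+1)$-simplices are balanced modulo $q$, since $\omega$ is closed. A solution of $\Flow_q$ is therefore a simplex at level $K$ on which the cochain is nonzero. Its labels are not all equal, so one of its vertices has position at least $5\varrho$ from $x_K(u_0)$. Conclude with Lemma~\ref{lem:bisect}.
\end{proof}

\section{Hardness}\label{sec:hard}

Let $k\geq2$, and consider an instance of $\Flow_q$ of size $n$. We start from a fixed Morse function whose only saddles of index at most $k$ have index exactly $k$. Each of them is the top of a $k$-sphere. Using the instance, we deform this sphere until it is low everywhere except at solutions. We then lower the cost in a narrow trench around the trace of the deformation. This removes the saddle, and the new critical points either have index larger than $k$ or reveal a solution. Finally, we convert the resulting function into a polynomial.

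\subsection{Conventions and fixed data}

A quantity is \emph{tame} if it is bounded by a polynomial in $n$. The letter $T$ denotes a tame quantity which may grow from line to line. Fix a smooth nondecreasing $\rho$ with $\rho=0$ on $(-\infty,0]$, $0<\rho<1$ on $(0,1)$, and $\rho=1$ on $[1,\infty)$. Let $\psi(t)=\int_0^t\rho$.

A \emph{gate} applies a smooth function, taken from a fixed finite list, to affine combinations of inputs and earlier gates. The functions in the list have derivatives of polynomial growth, and the affine combinations have tame rational coefficients. A map is \emph{shallow} if its components are affine combinations of the gates of a network of bounded depth which can be written down in polynomial time. Derivatives of fixed order of a shallow map are tame on balls of tame radius.

\begin{lemma}\label{lem:morse}
For some fixed $m$, there is a Morse function $f_0$ on $\calN'=\calN\times\R^m$ with these properties.
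\begin{enumerate}
\item[(i)] Outside a compact set, $f_0$ is a constant plus the squared norm of the $\R^m$-component.
\item[(ii)] It has one local minimizer $o$, with $f_0(o)=0$, and no critical point of index $1,\ldots,k-1$.
\item[(iii)] Each critical point $b$ of index $k$ has $f_0(b)\geq10$. There is a smooth $\beta\colon\R^k\to\calN'$ with $\beta(0)=b$ and $\beta(u)=o$ for $\|u\|\geq\frac18$, such that, for some $c>0$,
\[
\inner{\nabla(f_0\circ\beta)(u)}{u}\leq-c\|u\|^2\ \text{ if }\|u\|\leq\tfrac1{10},\qquad f_0(\beta(u))\leq1\ \text{ if }\|u\|\geq\tfrac1{10}.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
We use handle trading~\cite{Wall}: if $W$ is a compact connected cobordism, the pair $(W,\partial_-W)$ is $j$-connected and $j\leq\dim W-4$, then $W$ has a handle decomposition on $\partial_-W$ without handles of index at most $j$. Apply this with $j=k-1$ to $\calN\times D^m$ minus an open ball, with $m=k+4$, where $\partial_-W$ is the boundary of the ball. Restore the ball as a $0$-handle and order the handles by index.

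We obtain a Morse function satisfying (i) and (ii), with all critical points of index $k$ at level $11$ and those of larger index above. All descending trajectories from $b$ tend to $o$. On $\|u\|\leq\frac1{10}$, let $\beta$ parametrize the descending disk of $b$ radially, down to level $\frac12$. Extend $\beta$ inside the ball $\{f_0<1\}$.
\end{proof}

These maps, and the finitely many maps fixed in Section~\ref{sec:homotopy}, can be taken computable in polynomial time. Indeed, each of our requirements either is stable under small $C^2$ perturbations or prescribes the map on a given region. We may thus approximate by rational polynomials, restore the prescribed parts with cutoffs built from $\rho$, and project to $\calN'$ where needed. The critical points of $f_0$ are computable by Newton's method.

\subsection{A planar flow computed in bounded depth}

A \emph{flow} is an antisymmetric integer function $J(c,c')$ on pairs of neighbors in $\Z^k$. Its \emph{defect} at $c$ is
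\[
D(c)=\mathbf{1}_{c=0}-\textstyle\sum_{c'}J(c,c').
\]
The cell $Q_c=c+[-\frac12,\frac12]^k$ is \emph{defective} if $D(c)\not\equiv0$ modulo $q$.

\begin{lemma}\label{lem:flow}
There are a tame integer $\ell$ and a flow $J$, bounded by a constant and supported in $[0,2^{\ell-3})^2\times\{0\}^{k-2}$, such that every defective cell yields a solution of the instance. The flow is computed from the binary digits of $c$ by a Boolean circuit of bounded depth and unbounded fan-in, which can be built in polynomial time.
\end{lemma}
\begin{proof}
For a vertex $v$, let $\bar v$ be the string consisting of $v$ followed by the values of all gates of the input circuit on $v$, in topological order. It contains the list of edges at $v$. Let $\ell_0$ be its length, and $\ell=2\ell_0+3$. We read strings as integers, most significant bit first.

For an edge from $v$ to $w$, consider the concatenations $Y=\bar v\bar w$ and $Y'=\bar w\bar v$. Send one unit of flow along the axis-parallel path
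\[
(\bar v,0)\to(\bar v,Y)\to(Y,Y)\to(Y,Y')\to(\bar w,Y')\to(\bar w,0).
\]
Also send one unit from the origin straight to $(\bar v_0,0)$, where $v_0$ is the source. Let $J$ be the sum of these flows; crossings are harmless. The defective cells are exactly those at $(\bar v,0)$ with $v$ a solution. Each row and column carries a bounded number of segments.

It remains to find, in bounded depth, the segments that contain a given grid edge. Integers can be compared in bounded depth. Whether a string has the form $\bar v$ is a conjunction of one test per gate. For the three middle segments, the index of the row or column contains both $\bar v$ and $\bar w$, so existence and endpoints can be read off.

For the first and last segments, the column index gives $\bar v$, hence each neighbor $w$, and we must compare the row index with $\bar v\bar w$. This reduces to comparing a given string $y$ with $\bar w$, knowing $w$ but not $\bar w$. Call a position of $y$ \emph{bad} if it is an input position that disagrees with $w$, or a gate position that disagrees with the gate applied to the earlier bits of $y$. The first bad position is the first position where $y$ differs from $\bar w$. Hence $y<\bar w$ if and only if some bad position holds a $0$ and no earlier position is bad. This test has bounded depth.
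\end{proof}

\subsection{From the flow to a homotopy}\label{sec:homotopy}

Fix a critical point $b$ of index $k$, with its map $\beta$, and let $\alpha=[\beta]\in\pi_k(\calN',o)\cong\pi_k(\calN)$. Then $q\alpha=0$. This relation is the only place where torsion enters.

We define $\Gamma\colon[0,1]\times\R^k\to\calN'$ on the cubes $[0,1]\times Q_c$, beginning with their faces. For each multiple of $\alpha$ that occurs, fix a smooth representative equal to $o$ near the boundary of the face. Represent zero by the constant map.
\begin{itemize}
\item On the bottom face, use $\beta$ if $c=0$, and the constant map otherwise.
\item On the side face shared with a neighbor $c'$, oriented outward from $c$, use the representative of $J(c,c')\alpha$.
\item On the top face, use the representative of $D(c)\alpha$.
\end{itemize}
Extend each face map to a thin collar, constantly in the normal direction. The collars overlap only where all maps equal $o$. By definition of $D$, the classes on the boundary of each cube sum to zero, so the map extends smoothly over the cube. Only finitely many boundary patterns occur, and we fix one extension for each. Continue $\Gamma$ constantly for times outside $[0,1]$.

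The full homotopy first shrinks $\beta$ to a single small cell, then applies $\Gamma$:
\begin{equation}\label{eq:G}
G(t,u)=\begin{cases}
\beta(u) & \text{if } t\leq0,\\
\beta\big(2^{j+\rho(t-j)}u\big) & \text{if } j\leq t\leq j+1,\quad 0\leq j<\ell,\\
\Gamma(t-\ell,2^\ell u) & \text{if } t\geq\ell.
\end{cases}
\end{equation}
It has two properties.
\begin{itemize}
\item[(G1)] $G$ takes values in a fixed compact set, its $t$-derivatives of each order are bounded by constants, and $G=o$ when $\|u\|_\infty\geq\frac14$.
\item[(G2)] For $t\geq\ell+1$, $G(t,u)=o$ unless $2^\ell u$ lies in a defective cell.
\end{itemize}
The $u$-derivatives of $G$ are exponentially large. To remove this dependence, we introduce variables $z=(z_1,\ldots,z_\ell)\in(\mathbb{C}^k)^\ell$ which record $u$ at all scales. With the exponential taken componentwise, let
\[
Z_j(t,u)=\rho(t-j+1)\exp(2\pi\ii\,2^ju),\qquad j=1,\ldots,\ell .
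\]

\begin{lemma}\label{lem:lookup}
There is a shallow map $\widehat G(t,u,z)\in\R^{\nu+m}$, whose values and derivatives of fixed order are tame everywhere, such that $\widehat G(t,u,Z(t,u))=G(t,u)$ for all $(t,u)$, and $\widehat G(t,u,z)=\beta(u)$ for $t\leq0$.
\end{lemma}
\begin{proof}
See Appendix~\ref{apdx:lookup}.
\end{proof}

Conversely, $u$ can be refined using $z$. Let $\vartheta_0=u$ and $\vartheta_j=\arg(z_j)/2\pi$. Let $\delta_j\in[-\frac12,\frac12)^k$ be congruent to $\vartheta_j-2\vartheta_{j-1}$ modulo $\Z^k$. Put $U_i=u+\sum_{j=1}^i2^{-j}\delta_j$. By induction,
\begin{equation}\label{eq:unwrap}
2^jU_i\equiv\vartheta_j+\sum_{j<j'\leq i}2^{j-j'}\delta_{j'}\pmod{\Z^k},\qquad 0\leq j\leq i.
\end{equation}
Call $(u,z)$ \emph{revealing} if it is within $\frac1{100}$ of $(u',Z(\ell,u'))$, for some $u'$ with $2^\ell u'$ in a defective cell. In that case the sum defining $U_\ell$ telescopes, and $\|2^\ell(U_\ell-u')\|_\infty<1$. A revealing pair thus yields a solution of the instance in polynomial time.

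\subsection{Removing the saddles}

For each critical point $b$ of index $k$, introduce a block of variables $(s,u,\zeta,z)\in\R\times\R^k\times\R\times(\mathbb{C}^k)^\ell$. Let $X$ denote a point $x\in\calN'$ together with all blocks.

\begin{definition}
A function \emph{encodes the instance} if, for some tame $T$, every point where its gradient has norm at most $1/T$ satisfies $\lambda_1\geq1/T$, or satisfies $\lambda_{k+1}\leq-1/T$, or has a revealing pair in one of its blocks.
\end{definition}

We start from the background function
\[
f_1(X)=f_0(x)+\sum_{\text{blocks}}\Big(\zeta^2+\mu\big(s^2+\|u\|^2+\|z\|^2\big)\Big),\qquad 0<\mu\leq1,
\]
and describe the modification for one block. Choose a large constant $A\geq\sup f_0\circ G$, then a much larger constant $A'$. Let $S=\ell+A'$, and write $t=s-S-1$. Fix a smooth even convex function $\kappa$ with $\kappa(\tau)=|\tau|$ for $|\tau|\geq1$ and $\kappa''(0)>0$. Define
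\begin{align*}
a(s)&=S-\kappa(s-S),\qquad\qquad \chi(u)=\exp\big(-A\,\psi(\|u\|-\tfrac1{16})\big),\\
h(s)&=5-\frac{s}{2S}+\big(A+2a(s)^2\big)\big(\rho(-2s-1)+\rho(s-2S+1)\big).
\end{align*}
Thus $a(s)=s$ for $s\leq S-1$, and $a(s)=2S-s$ for $s\geq S+1$. Also, $h\geq4$ everywhere, $h\leq6$ on $[-\frac12,2S-1]$, and $h'\leq-1/(2S)$ on $(-\infty,2S-1]$.

The core $\calK$ of the trench is parametrized by $(s,u)$:
\[
x=G(t,u),\qquad \zeta=a(s)\chi(u),\qquad z=Z(t,u),\qquad\text{all other blocks zero}.
\]
At $(s,u)=0$ it passes through the critical point $X_b=(b,0)$ of $f_1$. Up to the terms in $\mu$, the restriction of $f_1$ to $\calK$ is
\[
\varphi(s,u)=f_0(G(t,u))+a(s)^2\chi(u)^2 .
\]
The variable $\zeta$ lifts $\calK$ high up, so that the whole homotopy takes place on the way back down. The function $h$ will be the height of the floor of the trench.

Fix a smooth compactly supported $\mathrm{sq}\colon\mathbb{C}\to\mathbb{C}$ with $\mathrm{sq}(w)=w^2/|w|^2$ for $\frac12\leq|w|\leq2$, applied componentwise. With $z_0=\exp(2\pi\ii u)$, let $R(X)$ be the vector with components
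\[
x-\widehat G(t,u,z),\qquad \zeta-a(s)\chi(u),\qquad z_j-\rho(t-j+1)\,\mathrm{sq}(z_{j-1})\quad(1\leq j\leq\ell),
\]
followed by the variables of the other blocks. It vanishes on $\calK$. Finally, set
\[
P=\|R\|^2,\qquad e=f_0(x)+a(s)^2\chi(u)^2-h(s),\qquad F=f_1-\sum_{\text{blocks}}\psi(e-\Lambda P).
\]

\begin{proposition}\label{prop:trench}
For suitable tame $1/\mu$ and $\Lambda$, the function $F$ encodes the instance. It is the sum of a positive definite diagonal quadratic form in the Euclidean variables and a shallow function which is constant outside a ball of tame radius.
\end{proposition}

The proof rests on the next lemma, which transfers approximate criticality from the trench to its core. In the rest of this subsection, $T$ does not depend on $\mu$ or $\Lambda$, and $\Lambda$ is large compared with $T$. For a given block, write $\theta=\rho(e-\Lambda P)$.

\begin{lemma}\label{lem:trench}
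Suppose $\theta>0$ at $X$. Then $X$ lies in a ball of tame radius, within $T/\sqrt\Lambda$ of a point $p\in\calK$ whose parameters satisfy $-1\leq s\leq2S$ and $\varphi(s,u)\geq3$. The terms of $F$ from the other blocks vanish near $X$.

If moreover $\|\grad F(X)\|\leq1/\Lambda$, then $\theta\Lambda\sqrt P\leq T$. For any curve $\gamma$ in $\calK$ with $\gamma(0)=p$ and first three derivatives bounded by $T$, we then have, with $\theta$ held fixed,
\begin{align}
\big|\big((f_1-\theta e)\circ\gamma\big)'(0)\big|&\leq T/\sqrt\Lambda,\label{eq:first}\\
\inner{\xi}{\Hess F(X)[\xi]}&\leq\big((f_1-\theta e)\circ\gamma\big)''(0)+T/\sqrt\Lambda.\label{eq:second}
\end{align}
Here $\xi$ is a tangent vector at $X$ which depends linearly on $\gamma'(0)$, with $\|\xi\|\leq T$.
\end{lemma}
\begin{proof}
Since $\|x\|\leq T+\sqrt P$ and $a^2\chi^2-h\leq S^2$, we have $\Lambda P<e\leq T(1+P)$. Hence $P\leq T/\Lambda$.

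Let $i$ be the number of indices $1\leq j\leq\ell$ with $j\leq t$. For $j\leq i$, the entries of $z_j$ have modulus $1+O(\sqrt P)$, and $\delta_j=O(\sqrt P)$. Let $u'=U_i$. By~\eqref{eq:unwrap}, $u-u'$ and $z_j-Z_j(t,u')$ are $O(\sqrt P)$ for $j\leq i$. The components of $R$ give the same estimate for $j=i+1$, and also for larger $j$, where $Z_j=0$. By Lemma~\ref{lem:lookup}, $\|x-G(t,u')\|\leq T\sqrt P$. Thus $f_0(x)\leq A+1$, and $e>0$ forces $-1\leq s\leq2S$.

The point $p\in\calK$ with parameters $(s,u')$ therefore satisfies
\begin{equation}\label{eq:errorbound}
\|X-p\|\leq T\sqrt P\leq T/\sqrt\Lambda .
\end{equation}
From $e>0$ and $h\geq4$ we get $\varphi(s,u')\geq3$, which bounds $\|u'\|$ by $T$. If $X$ were this close to the cores of two blocks, both blocks would be nearly zero, and $x$ would be close to two distinct critical points of $f_0$. This proves the first part.

Consider the curve from $p$ to $X$ obtained by projecting the segment to the manifold, parametrized by $[0,1]$. Since $R(p)=0$, the derivative of $R$ at its end is $R(X)+O(T\|X-p\|^2)$. By~\eqref{eq:errorbound}, the derivative of $P$ there is at least $P$. Hence $\|\grad P\|\geq\sqrt P/T$. As
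\begin{equation}\label{eq:gradF}
\grad F=\grad f_1-\theta\grad e+\theta\Lambda\grad P,
\end{equation}
we obtain $\theta\Lambda\sqrt P\leq T$.

Let $X(\tau)$ be the projection of $X+\gamma(\tau)-p$ to the manifold, and $\xi=X'(0)$. If $X$ were equal to $p$, then $R(X(\tau))$ would vanish identically. So $R(X(\tau))$ and its first two derivatives at $0$ are bounded by $T\|X-p\|\leq T\sqrt P$. The first two derivatives of $P(X(\tau))$ are then bounded by $TP$, and $\theta\Lambda\cdot TP\leq T/\sqrt\Lambda$. Along $X(\tau)$, at $\tau=0$,
\[
F'=(f_1-\theta e)'+\theta\Lambda P',\qquad
F''=(f_1-\theta e)''+\theta\Lambda P''-\rho'(e-\Lambda P)\,(e'-\Lambda P')^2 .
\]
The last term is nonpositive. Replacing $X(\tau)$ by $\gamma(\tau)$ changes the derivatives of $f_1-\theta e$ by at most $T/\sqrt\Lambda$. Finally, $|F'|\leq T/\Lambda$, and $F''$ differs from $\inner{\xi}{\Hess F[\xi]}$ by at most $T/\Lambda$.
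\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:trench}]
The stated form of $F$ follows from its definition and Lemmas~\ref{lem:morse}, \ref{lem:lookup} and~\ref{lem:trench}. Choose $\eta$, $\mu$ and $1/\Lambda$, in this order, each a sufficiently small inverse polynomial. Let $\|\grad F(X)\|\leq1/\Lambda$.

\emph{Outside the trenches.} If $\theta=0$ for every block, then $F$ and $f_1$ have the same derivatives at $X$. So $X$ is within $O(1/(\mu\Lambda))$ of a critical point $(x_*,0)$ of $f_1$. If $x_*$ had index $k$, its block would have $e\geq4>\Lambda P$, contradicting $\theta=0$. If $x_*=o$, then $\lambda_1\geq\mu$. Otherwise, $x_*$ has index larger than $k$, and $\lambda_{k+1}$ is below a negative constant.

Now suppose $\theta>0$ for some block, and let $(s,u)$ be the parameters of the point $p$ of Lemma~\ref{lem:trench}. By (G1), the curve in $\calK$ along which only $s$ varies has tame derivatives. If $s\leq S+1$, so do the images of all unit-speed lines through $(s,u)$. Along these directions, \eqref{eq:first} gives
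\begin{equation}\label{eq:comb}
\big|(1-\theta)\,\partial\varphi+\theta\,\partial h\big|\leq\eta .
\end{equation}

\emph{The descending part, $s>S+1$.} If $t\geq\ell+1$ and $2^\ell u$ lies in a defective cell, then $X$ has a revealing pair. We show that every other case contradicts~\eqref{eq:comb}.

If $t\leq\ell+1$ and $\|u\|_\infty\leq\frac14$, then $a\geq A'-2$, and $\chi$ is bounded below in terms of $A$. By (G1), $\partial_s\varphi\leq O(1)-2a\chi^2\leq-1$ for $A'$ large. In the remaining cases, $G=o$ by (G1) and (G2). Then $a^2\chi^2=\varphi\geq3$, so $s\leq2S-1$ and $\partial_s\varphi=-2a\chi^2\leq-6/S$. In all these cases, both $\partial_s\varphi$ and $h'$ are at most $-1/(2S)$.

\emph{The ascending part, $s\leq S+1$.} Here $\varphi=f_0\circ\beta+a^2\chi^2$. Its radial derivative in $u$ is at most $-c\min(\|u\|,1)$, for a constant $c>0$. For $\|u\|\leq\frac1{10}$, this follows from Lemma~\ref{lem:morse}. For larger $u$, we have $a^2\chi^2\geq2$, so the radial derivative is at most $O(1)-4A\rho(\frac3{80})\leq-1$.

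Since $|\partial_s\varphi|\leq2S$ and $h'\leq-1/(2S)$, the $s$-component of~\eqref{eq:comb} forces $1-\theta\geq1/(16S^2)$. The radial component then gives $\|u\|\leq T\eta$, and in particular $\chi=1$. If $s\leq-\frac12$, then $\partial_s\varphi=2s\leq-1$, contradicting~\eqref{eq:comb}. So $s>-\frac12$, whence $h\leq6$ and $e(X)\geq2$. As $\theta<1$, it follows that
\[
\Lambda P\geq1,\qquad\text{and therefore}\qquad \theta\leq T/\sqrt\Lambda .
\]
Now~\eqref{eq:comb} gives $|aa'|\leq2\eta$. Hence $s$ is within $T\eta$ of $S$ or of $0$.

\emph{Near $s=S$.} The Hessian of $\varphi$ in $(s,u)$ at $(S,0)$ is block diagonal, with blocks $-2a(S)\kappa''(0)$ and $\nabla^2(f_0\circ\beta)(0)$. It is negative definite, uniformly in $n$. For $\eta$, $\mu$ and $\theta$ small, the same holds for the restriction of $f_1-\theta e$ at $p$. By~\eqref{eq:second}, $\Hess F(X)$ is at most $-1/T$ on a subspace of dimension $k+1$. So $\lambda_{k+1}\leq-1/T$.

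\emph{Near $s=0$.} Here $\|X-X_b\|\leq T\eta$, and we reach a contradiction. Choose coordinates $x=(x_-,x_+)$ centered at $b$, in which $\beta(u)=(u,0)$ and the Hessian of $f_0$ at $b$ is block diagonal. Its blocks are negative definite and positive definite, respectively. Consider the linear vector field $V$ with components
\[
\dot x_-=-x_-,\qquad \dot u=u-2x_-,\qquad \dot y=y\ \text{ for every other variable } y .
\]
For $\mu$ small, $Vf_1\geq c\mu\|X-X_b\|^2$ near $X_b$. Let $\upsilon$ collect $x_--u$, $x_+$, $\zeta-s$, $z$ and the other blocks. Then $V\upsilon=\upsilon$. Near $X_b$, the map $R$ equals $\upsilon$ multiplied by a smooth matrix whose singular values are bounded below. Hence $VP\geq P$ for $\eta$ small. Also, $|V(f_1-e)|\leq T\eta\leq1\leq\Lambda P$. By~\eqref{eq:gradF},
\[
VF=(1-\theta)Vf_1+\theta\big(V(f_1-e)+\Lambda VP\big)\geq\tfrac12c\mu\|X-X_b\|^2 .
\]
Since $\|X-X_b\|\geq\sqrt P/T\geq1/(T\sqrt\Lambda)$, we get $\|\grad F(X)\|\geq\mu/(T\sqrt\Lambda)>1/\Lambda$.
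\end{proof}

\subsection{Proof of the main theorem}

It remains to replace $F$ by a polynomial on a compact manifold. Bounded depth is essential in this step: it keeps the conditioning polynomial when gates are replaced by penalty terms.

\begin{lemma}\label{lem:sextic}
From $F$, one can compute in polynomial time an integer $d>k$ and a polynomial of degree six with tame rational coefficients, whose restriction to $\calN\times\Sph^d$ encodes the instance. The blocks are read from coordinates on the sphere, multiplied by a tame factor.
\end{lemma}
\begin{proof}
See Appendix~\ref{apdx:sextic}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
One reduction is Proposition~\ref{prop:upper}. For the other, divide the polynomial of Lemma~\ref{lem:sextic} by a tame number to bring its coefficients into $[-1,1]$. It still encodes the instance, with some tame integer $T$. Take $\eps=1/(2T)$. An $\eps$-saddle has $\lambda_1<1/T$ and $\lambda_{k+1}>-1/T$. It therefore contains a revealing pair, from which we recover a solution of $\Flow_q$.
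\end{proof}

\section{Example: Stiefel manifolds}

Let $\mathrm{St}(m,j)=\{Y\in\R^{m\times j}:Y^\top Y=I_j\}$. For $2\leq j\leq m-2$, its first nontrivial homotopy group is in degree $k=m-j$. This group is $\Z$ if $k$ is even, and $\Z/2\Z$ if $k$ is odd~\cite[\S25]{Steenrod}. For $j=m-1$, the manifold is diffeomorphic to $\mathrm{SO}(m)$, which has a connected double cover.

\begin{corollary}
Fix $2\leq j\leq m-1$. The problem $\Saddle(\mathrm{St}(m,j))$ is solvable in polynomial time if $m-j=1$. It is \PPAD-complete if $m-j$ is even, and \PPA-complete if $m-j\geq3$ is odd.
\end{corollary}

Relative to an oracle, \PPA{} is not contained in \PPAD~\cite{Beame}. In that sense, saddle search is harder on $\mathrm{St}(5,2)\times\Sph^d$ than on $\mathrm{St}(6,2)\times\Sph^d$, although the rates of~\cite{BAC} for minimization are the same on both.

The simplest hard case is $\Sph^2\times\Sph^d$, where finding a saddle of index at most two is \PPAD-complete. Every class in Theorem~\ref{thm:main} occurs with $k=2$. Indeed, for each $q\geq2$ there is a closed simply connected $5$-manifold with $H_2=(\Z/q\Z)^2$~\cite{Smale}. By Nash's theorem and the Tarski--Seidenberg principle, it has an embedding satisfying A\ref{assu:N}. In particular, each class \PPA-$p$ has a complete problem whose input is just a polynomial and a tolerance.

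\section{Conclusions and perspectives}

For approximate second-order critical points, the worst-case guarantees on compact manifolds do not depend on topology. We showed that this changes for the first saddle that topology forces. On $\calN\times\Sph^d$ with $\calN$ simply connected, and for polynomial costs of degree six, the complexity class is determined by the first nontrivial homotopy group of $\calN$.

Several cases are not covered. Our algorithm for $k=1$ needs to distinguish sheets of a cover, and we do not know the complexity when $\pi_1(\calN)$ has no nontrivial finite quotient. We do not treat saddles of index above $k$, for which the higher homology groups should matter. The degree six comes from one cubic equation per gate, and may not be optimal. It would be particularly interesting to settle the case of quartic energies on complex projective spaces of growing dimension, without a sphere factor.

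\appendix

\section{Proof of Lemma~\ref{lem:lookup} about evaluating the homotopy}\label{apdx:lookup}

By~\eqref{eq:G}, we can write
\[
G(t,u)=\beta(u)+\sum_{j=0}^{\ell}\Delta_j(t-j,2^ju),
\]
where $\Delta_j$ is the increment of $G$ during $[j,j+1]$. It vanishes for nonpositive times and is constant after time $1$. On each cell $Q_c$, it is the translate of one of finitely many fixed functions. The choice is computed from $c$ in bounded depth: for $j<\ell$ it only depends on whether $c=0$, and for $j=\ell$ we use Lemma~\ref{lem:flow}.

All terms vanish for $\|u\|_\infty\geq\frac14$. After multiplying by a cutoff in $u$, we may therefore treat them as $1$-periodic in $u$, and work with $c$ modulo $2^j$. The $j$th term matters only when $t\geq j$. For such $t$, $z=Z(t,u)$ satisfies $z_i=\exp(2\pi\ii\,2^iu)$ for $0\leq i\leq j$.

Take a fixed finite partition of unity on $(\R/\Z)^k$ such that, on each support, there is a smooth lift to $(-1,1)^k$. On one such support, we read from $z_j$ a vector $w\in(-1,1)^k$ with $c=2^ju-w\in\Z^k$. We show that a shallow map outputs the binary digits of $c$ exactly.

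Consider one coordinate. For $0\leq i<j$, one gate computes
\[
C_i+\ii S_i=z_i\exp\big(-2\pi\ii\,2^{i-j}(w-\tfrac12)\big)=\exp\big(2\pi\ii\,2^{i-j}(c+\tfrac12)\big).
\]
The digit of $c$ of weight $2^{j-1-i}$ is $0$ if $S_i>0$, and $1$ if $S_i<0$. The number $S_i$ is nonzero but may be exponentially small. To obtain its sign, we use
\[
S_{i+1}=2S_iC_i,\qquad C_{i+1}=1-2S_i^2,\qquad |S_{j-1}|=1 .
\]
Let $\sg(\tau)=\rho(2\tau)-\rho(-2\tau)$, which equals the sign of $\tau$ when $|\tau|\geq\frac12$. We claim that
\[
\operatorname{sign}S_i=\sg\Bigg(\sg(S_i)+\sum_{i<i'<j}\sg(C_i)\,\sg(S_{i'})\;\rho\Big(1-\sum_{i<l<i'}\big(1-\rho(2C_l)\big)\Big)\Bigg).
\]
If the term of index $i'$ is nonzero, then $C_l>0$ for $i<l<i'$, so that term has the sign of $S_i$. It remains to find a term of modulus one. Let $i'\geq i$ be the first index with $|S_{i'}|\geq\frac12$. If $i'=i$, then $\sg(S_i)$ is such a term. Otherwise, $|C_i|\geq\frac12$ and $C_l\geq\frac12$ for $i<l<i'$, so the term of index $i'$ has modulus one. This proves the claim.

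On exact bits, negation is affine, and a disjunction is $\rho$ applied to a sum. Hence a shallow map computes the indicator of each possible pattern of the $3^k$ cells around $c$. Multiply each indicator by the corresponding fixed function of $(t-j,w)$, and by the member of the partition of unity. Summing the products gives the $j$th term.

For $t\leq j$, each product vanishes, whatever $z$ is. Finally, cut off all gate functions outside the ranges used above, so that they are bounded and have bounded derivatives. The tame bounds then hold everywhere. \qed

\section{Proof of Lemma~\ref{lem:sextic} about polynomials of degree six}\label{apdx:sextic}

In this appendix, $x$ denotes a point of $\calN$, and $y$ collects all Euclidean variables of $F$. By Proposition~\ref{prop:trench},
\[
F=Q(y)+B(x,y),
\]
where $Q$ is a diagonal quadratic form with $Q(y)\geq\mu\|y\|^2$, and $B$ is shallow and constant outside a tame ball. In each step, $T$ may depend on the parameters already chosen.

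Encoding the instance is preserved by perturbations whose $C^2$ norm is a sufficiently small inverse polynomial. It is also preserved by changes of coordinates with tame derivatives in both directions, since the two Hessians are congruent up to $T$ times the norm of the gradient.

Let $\sigma$ be the inverse of $v\mapsto v^3+v$. Its derivatives of positive order are bounded. A \emph{neuron} is a gate whose function is $\sigma$.

\paragraph{Step 1: bounded inputs.} The function $\sigma_1(\tau)=\sigma(\tau+1)-\sigma(\tau-1)$ is bounded, and has negative derivative for $\tau>0$. Fix a smooth compactly supported $g$ with $g(\sigma_1(\tau+2))=\tau$ for $|\tau|\leq1$. In $B$, replace each input $y_i$ by $R_1\,g(\sigma_1(y_i/R_1+2))$.

This changes nothing for $\|y\|\leq R_1$, and the gradient of the new $B$ is bounded independently of $R_1$. For $R_1$ large and tame, the gradient of $Q+B$ thus has norm at least $2$ when $\|y\|\geq R_1$. Now $B$ is a shallow function of $x$ and of the bounded quantities $\sigma_1(y_i/R_1+2)$, each of which is a difference of two neurons.

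\paragraph{Step 2: neurons only.} Every other gate now receives its arguments in a box of tame size and fixed dimension. After a cutoff, Fej\'er sums approximate it there in $C^2$, to any inverse-polynomial accuracy, by a trigonometric polynomial with tame size, frequencies and coefficients.

The function $\sigma_2(\tau)=\sigma(\tau+1)-2\sigma(\tau)+\sigma(\tau-1)$ is not identically zero. It is $O(|\tau|^{-5/3})$ at infinity, and so are its derivatives. Its Fourier transform is therefore nonzero at some fixed rational $\omega\neq0$, and
\[
\widehat{\sigma_2}(\omega)\exp(\ii\omega\tau)=\int_\R\sigma_2(\tau-\tau')\exp(\ii\omega\tau')\,\mathrm{d}\tau' .
\]
Truncated Riemann sums converge at a polynomial rate, in $C^2$ on tame intervals. After rescaling $\tau$, each sine and cosine is thus approximated by a tame combination of neurons. All coefficients can be computed by quadrature and rounded to rationals.

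As the depth is bounded, errors are amplified by a tame factor only. We obtain a network of neurons, of bounded depth, whose output $B_1$ approximates $B$ in $C^2$ everywhere, to any prescribed inverse-polynomial accuracy. Hence $Q+B_1$ encodes the instance, and its gradient has norm at least $1$ for $\|y\|\geq R_1$.

\paragraph{Step 3: penalties.} Introduce a variable $v_i$ for each neuron. Let $A_i(x,y,v)$ be its affine input, which involves only earlier layers. Let $\mathrm{out}(x,v)$ be the affine output of the network. Define the polynomials
\[
r_i=v_i^3+v_i-A_i(x,y,v),\qquad H=Q(y)+\mathrm{out}(x,v)+\Lambda_1\|r\|^2 .
\]
Then $H$ has degree six. Since $v_i=\sigma(A_i+r_i)$, the triple $(x,y,r)$ is a global coordinate system. By bounded depth, the derivatives of $v$ of orders one to three in these coordinates are bounded by $T$ everywhere. In these coordinates,
\[
H=Q(y)+\widetilde B(x,y,r)+\Lambda_1\|r\|^2,\qquad \widetilde B(x,y,0)=B_1(x,y),
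\]
and the derivatives of $\widetilde B$ of orders one to three are bounded by $T$.

If the gradient of $H$ is small in the coordinates $(x,y,v)$, it is small in $(x,y,r)$. Then $\|r\|\leq T/\Lambda_1$, so the gradient of $Q+B_1$ at $(x,y)$ is small, and $\|y\|\leq R_1$. At such points, the change of coordinates is tame in both directions. The Hessian of $H$ in $(x,y,r)$ has the block form
\[
\begin{pmatrix}\Hess(Q+B_1)+O(T/\Lambda_1)&O(T)\\ O(T)&2\Lambda_1I+O(T)\end{pmatrix}.
\]
For $\Lambda_1$ large and tame, it inherits a bound $\lambda_1\geq1/T$ from $Q+B_1$ by a Schur complement. It inherits a bound $\lambda_{k+1}\leq-1/T$ by restriction to the first block. So $H$ encodes the instance.

\paragraph{Step 4: the sphere.} Let $w=(y,v)\in\R^d$; note that $d>k$. Let $W$ be the vector field which, in the coordinates $(x,y,r)$, has components $(0,y,r)$. Differentiating the definition of $r_i$ gives
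\[
Wv_i=\frac{v_i^3+v_i+(WA_i-A_i)}{3v_i^2+1}.
\]
The variables $y$ cancel in $WA_i-A_i$. By induction on the layers, $|WA_i-A_i|$ and $|Wv_i|$ are at most $T(1+\|v\|)$. Consequently,
\[
\tfrac12W\|w\|^2\geq\tfrac13\|w\|^2-T(1+\|w\|),\qquad
WH\geq2\mu\|y\|^2+2\Lambda_1\|r\|^2-T(\|y\|+\|r\|).
\]
Also, $\|v\|\leq T(1+\|y\|+\|r\|)$. So there is a tame $R_2$ such that $W\|w\|^2\geq0$ and $WH\geq1$ whenever $\|w\|\geq R_2$.

For a large tame $R_3$, write points of $\Sph^d$ as $(w_0,w/R_3)$, and define
\[
f=H(x,w)+R_3^7(1-w_0)^4 .
\]
This polynomial has degree six and tame coefficients. We check that it encodes the instance on three regions.
\begin{itemize}
\item Suppose $w_0\geq\frac12$ and $\|w\|\leq R_2$. Here $w$ is a tame coordinate system, in which the added term has $C^2$ norm $O(R_2^8/R_3)$. The property is inherited from $H$.
\item Suppose $w_0\geq\frac12$ and $\|w\|\geq R_2$. The added term increases with $\|w\|$, so $Wf\geq1$. As $W$ is tame there, the norm of the gradient is at least an inverse polynomial.
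\item Suppose $w_0\leq\frac12$. On the sphere, the first two derivatives of $H$ are at most $TR_3^6$, with $T$ independent of $R_3$. The only critical point of $(1-w_0)^4$ in this region is a nondegenerate maximum, at $w_0=-1$. Hence any point with small gradient is near that pole, and has $d\geq k+1$ Hessian eigenvalues below $-1$. \qed
\end{itemize}

\end{document}
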